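# Martingale Inequalities for a Hybrid Scheme for Countable Families of Weak Relatively Nonexpansive Mappings and Systems of Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We strengthen Shehu's convergence theorem for the generalized $f$-projection scheme by controlling the whole orbit. The space is reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. Take any lower semicontinuous functional of finite sequences that does not increase when terms are deleted and that obeys a martingale inequality. After a convex correction of $f$, the iterates converge strongly to a common solution and obey the same inequality up to an additive term. One parameter trades this term against the distance of the limit from the $f$-projection of the starting point. For convex pointwise functionals on $L^q(Y)$, with $1<q<\infty$ and $Y$ uniformly convex and uniformly smooth, we prove the converse for all deterministic methods, with the same constants. Applications include order convergence in the self-adjoint part of noncommutative $L^q$, a characterization of the lattices $L^q(Y)$ of this kind that admit an order convergent method, and pointwise $r$-variation bounds for $r>2$, which no such method achieves for $r=2$.

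## 1. Introduction

Throughout, $E$ is a smooth, strictly convex and reflexive real Banach space, $C\subset E$ is nonempty, closed and convex, and $J:E\to E^*$ is the normalized duality mapping. We write $F(T)$ for the fixed point set of $T$ and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{1.1}$$
This quantity vanishes only when $x=y$.

**Definition 1.1** (see [2]). Mappings $T_n:C\to C$, $n\ge0$, form a *countable family of weak relatively nonexpansive mappings* if

- (R1) $\bigcap_nF(T_n)\neq\emptyset$;
- (R2) $\phi(p,T_nx)\le\phi(p,x)$ for $x\in C$, $p\in F(T_n)$ and $n\ge0$;
- (R3) $x_n\in C$, $x_n\to p$ and $\|x_n-T_nx_n\|\to0$ imply $p\in\bigcap_nF(T_n)$.

Let $A:C\to E^*$ be continuous and monotone, let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $F:C\times C\to\mathbb R$ satisfy

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
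- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Then $Q(x,y)=F(x,y)+\langle y-x,Ax\rangle+\varphi(y)-\varphi(x)$ also satisfies (A1)–(A4). The generalized mixed equilibrium problem asks for a point of
$$\mathrm{GMEP}(F,A,\varphi)=\{x\in C: Q(x,y)\ge0\text{ for all }y\in C\}.$$
Its resolvent $T_r^Q$ is recalled in Lemma 2.3.

Fix $\rho>0$ and a convex lower semicontinuous, hence continuous, function $f:E\to\mathbb R$. The generalized $f$-projection $\Pi_D^fx_0$ of Wu and Huang [3] is the minimizer, over a nonempty closed convex set $D$, of
$$G(w)=\phi(w,x_0)+2\rho f(w). \tag{1.2}$$
For $f=0$ it is written $\Pi_Dx_0$.

Matsushita and Takahashi [4] proved strong convergence of a hybrid method for one relatively nonexpansive mapping. Takahashi, Takeuchi and Kubota [5] introduced the shrinking form of the hybrid method, and Li, Huang and O'Regan [6] combined it with $\Pi^f$. Su, Xu and Zhang [2] treated two countable families. Shehu brought these results together as follows.

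**Theorem 1.2** (Shehu [1, Theorem 3.1]). *Let $E$ be uniformly convex and uniformly smooth. Let $(F_k,A_k,\varphi_k)$, $1\le k\le m$, be as above, with associated bifunctions $Q_k$. Let $\{T_n\}$ and $\{S_n\}$ be as in Definition 1.1, and assume*
$$\Omega:=\bigcap_{k=1}^m\mathrm{GMEP}(F_k,A_k,\varphi_k)\cap\bigcap_nF(T_n)\cap\bigcap_nF(S_n)\ne\emptyset.$$
*Starting from $x_0\in C$ and $C_0=C$, put*
$$\begin{aligned}
z_n&=J^{-1}\big(\beta_n^{(1)}Jx_n+\beta_n^{(2)}JT_nx_n+\beta_n^{(3)}JS_nx_n\big),\\
y_n&=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Jz_n\big),\\
u_n&=T^{Q_m}_{r_{m,n}}\cdots T^{Q_1}_{r_{1,n}}y_n,\\
C_{n+1}&=\{w\in C_n:\phi(w,u_n)\le\phi(w,x_n)\},
\end{aligned} \tag{1.3}$$
*and $x_{n+1}=\Pi^f_{C_{n+1}}x_0$. Here $\beta_n^{(i)}\ge0$, $\sum_i\beta_n^{(i)}=1$, $r_{k,n}>0$, and*

- (i) $\liminf_n\beta_n^{(1)}\beta_n^{(2)}>0$;
- (ii) $\liminf_n\beta_n^{(1)}\beta_n^{(3)}>0$;
- (iii) $0\le\alpha_n\le\alpha<1$;
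- (iv) $\liminf_nr_{k,n}>0$ *for each $k$.*

*Then $x_n\to\Pi_\Omega^fx_0$ strongly.*

Theorems of this type are known under weaker hypotheses. Kimura and Takahashi [7] work with the Kadec–Klee property and a Fréchet differentiable norm, and Saewan and Kumam [8] use $f$-projections without uniform convexity. There are also versions for other countable families [9], for Bregman distances [10], and with nonsummable errors [11, 12]. Their conclusions concern convergence in norm. They do not say whether the iterates have a common majorant, converge in order, or fluctuate in a controlled way. Classical pointwise results for projections, such as that of Andô and Amemiya [13], concern very special sets, whereas the sets $C_n$ have no such structure.

Our purpose is to determine which of these stronger conclusions can be obtained. Theorem 3.1 keeps (1.3) and (i)–(iv), changes only the function $f$, and makes the orbit obey any prescribed martingale inequality of the kind described in Definition 2.4. Theorem 1.2 corresponds to the trivial inequality $0\le0$. For other inequalities the limit can be placed arbitrarily near $\Pi_\Omega^fx_0$. Example 3.5 shows that one cannot demand equality in general. Theorem 3.7 is the converse of Theorem 3.1 for convex pointwise functionals on $L^q(Y)$. Section 4 treats order convergence and variation.

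The correction of $f$ uses Burkholder's method of attaching a concave function to a martingale inequality [14]; see also [15]. Foster, Rakhlin and Sridharan [16] used that method in online learning. Kesselheim, Molinaro, Patton and Singla [17] obtain online algorithms from minimax arguments and martingale inequalities. Selecting points from shrinking convex sets so as to keep the path short is studied in [18]. The class of spaces in Theorem 3.1 is that of [7], and the identification of the limit as a solution follows [1, 7]. The new ingredient is inequality (3.5), which connects Burkholder's function with shrinking projections.

## 2. Preliminaries

A space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. We use the following hypothesis.

**(H)** $E$ is reflexive and strictly convex, has the Kadec–Klee property, and has a Fréchet differentiable norm.

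Every uniformly convex and uniformly smooth space satisfies (H). A reflexive space has a Fréchet differentiable norm exactly when its dual is strictly convex and has the Kadec–Klee property [19, Chapter 5]. Hence (H) passes to $E^*$, and under (H) both $J$ and $J^{-1}$ are norm continuous.

**Lemma 2.1.** *Assume (H). If $\phi(a_n,b_n)\to0$ and one of the two sequences converges strongly to $p$, then so does the other.*

*Proof.* Both sequences are bounded, by (1.1). If $b_n\to p$, continuity of $J$ gives $\phi(a_n,p)\to0$. Thus $\|a_n\|\to\|p\|$, and every weak cluster point $a$ of $\{a_n\}$ satisfies $\phi(a,p)=0$. So $a_n\rightharpoonup p$, and then $a_n\to p$. If instead $a_n\to p$, apply this argument in $E^*$, whose functional (1.1) takes the value $\phi(a_n,b_n)$ at $(Jb_n,Ja_n)$. ∎

**Lemma 2.2** (Li et al. [6]; see [1, Lemmas 2.6 and 2.7]). *For every nonempty closed convex set $D$, the point $\hat x=\Pi_D^fx_0$ exists and is unique. Moreover, $\phi(w,\hat x)\le G(w)-G(\hat x)$ for $w\in D$.*

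**Lemma 2.3** (Zhang [20]; see [1, Lemmas 2.11 and 2.12]). *For $r>0$ and $x\in E$ there is a unique $z=T_r^Qx\in C$ such that*
$$Q(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0\qquad(y\in C).$$
*The set $\mathrm{GMEP}(F,A,\varphi)$ is closed and convex, and each of its points $v$ satisfies $\phi(v,z)+\phi(z,x)\le\phi(v,x)$.*

A *simple martingale* is a martingale $X=(X_1,\dots,X_N)$ with respect to a filtration $\mathcal F_1\subset\dots\subset\mathcal F_N$ on a finite probability space whose points have positive mass. The first term need not be constant. A *string* is a finite sequence $\mathbf x=(x_1,\dots,x_n)$, possibly empty.

**Definition 2.4.** Let $\Psi$ map strings in $E$ to $[0,\infty]$, with $\Psi(\emptyset)=0$. Let $c:E\to[0,\infty)$ be bounded on bounded sets. We call $(\Psi,c)$ a *martingale pair* if

- (M1) $\Psi$ is norm lower semicontinuous on each $E^n$;
- (M2) deleting terms from a string does not increase $\Psi$;
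- (M3) $\mathbb E\,\Psi(X_1,\dots,X_N)\le\mathbb E\,c(X_N)$ for every simple martingale in $E$.

For an infinite sequence we put $\Psi(x_1,x_2,\dots)=\sup_n\Psi(x_1,\dots,x_n)$.

Neither function has to be convex. The maximal, upcrossing and variation inequalities of martingale theory all have this form. The next lemma is Burkholder's construction [14] in our setting.

**Lemma 2.5.** *For a martingale pair $(\Psi,c)$, define*
$$B(\mathbf x;w)=\sup\ \mathbb E\big[\Psi(\mathbf x,X_1,\dots,X_N)-c(X_N)\big], \tag{2.1}$$
*where the supremum runs over all simple martingales with $\mathbb EX_1=w$. Then*

- (B1) $B(\emptyset;w)\le0$ *and* $B(\mathbf x;w)\ge\Psi(\mathbf x)-c(w)$;
- (B2) $B(\mathbf x;w)\le B(\mathbf x,y;w)$, *with equality when $y=w$;*
- (B3) $y\mapsto B(\mathbf x,y;w)$ *is lower semicontinuous;*
- (B4) $B(\mathbf x;\cdot)$ *is finite, concave and continuous.*

*Proof.* The first part of (B1) is (M3). The second follows from (M2) on taking $N=1$ and $X_1=w$. The inequality in (B2) follows from (M2). Equality holds for $y=w$ because $(w,X_1,\dots,X_N)$ is again a martingale with mean $w$. Property (B3) holds because (2.1) is a supremum of lower semicontinuous functions of $y$.

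For concavity, take martingales with means $w'$ and $w''$. Repeating the last term does not lower the expectation in (2.1), so we may assume that their lengths agree. Choose between them with probabilities $t$ and $1-t$, and include this choice in $\mathcal F_1$. The result is a martingale with mean $tw'+(1-t)w''$, which proves concavity.

Now let $b:E\to(-\infty,\infty]$ be any concave function with $b\ge-c$ and $b(y)<\infty$ for some $y$. Then
$$b(w)\le2b(y)+c(2y-w)\qquad(w\in E). \tag{2.2}$$
So $b$ is finite and bounded on bounded sets, hence continuous. Since $B(\emptyset;\cdot)\le0$ and $B(\mathbf x,y;y)=B(\mathbf x;y)$, induction on the length of the string gives (B4). ∎

Finally, put $\eta(b)=b$ for $b\le0$ and $\eta(b)=\log(1+b)$ for $b\ge0$. This function is increasing and concave, with $\eta'(b)=1/(1+\max\{b,0\})$.

## 3. Main Results

**Theorem 3.1.** *Let $E$ satisfy (H), and let all other data and parameters be as in Theorem 1.2. Let $(\Psi,c)$ be a martingale pair and let $\varepsilon>0$. Generate $\{x_n\}$ from $x_0\in C$ and $C_0=C$ by (1.3) and*
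$$x_{n+1}=\Pi^{f_n}_{C_{n+1}}x_0,\qquad f_n(w)=f(w)-\frac{\varepsilon}{2\rho}\,\eta\big(B(x_1,\dots,x_n;w)\big). \tag{3.1}$$
*Then the sequence is well defined, and the following hold.*

(a) *$\{x_n\}$ converges strongly to a point $p\in\Omega$.*

(b) *For every $v\in\Omega$,*
$$\Psi(x_1,x_2,\dots)\le c(v)+\exp\Big(\frac{G(v)-\min_CG}{\varepsilon}\Big)-1. \tag{3.2}$$

(c) *With $\hat x=\Pi_\Omega^fx_0$ and $\kappa=\sup\{c(w):\|w-\hat x\|\le1\}$,*
$$\phi(p,\hat x)\le\varepsilon(1+\kappa)\|p-\hat x\|. \tag{3.3}$$
*In particular, $p\to\hat x$ strongly as $\varepsilon\to0$.*

*Proof.* **Step 1: the sequence is well defined.** For fixed $a,b\in E$, the inequality $\phi(w,a)\le\phi(w,b)$ is affine in $w$. Hence each $C_n$ is closed and convex. We also have
$$F(T_n)=\bigcap_{x\in C}\{w\in C:\phi(w,T_nx)\le\phi(w,x)\}.$$
One inclusion is (R2), and the other follows on taking $x=w$. The same holds for $S_n$. With Lemma 2.3, this shows that $\Omega$ is closed and convex.

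Write $(v_n^1,v_n^2,v_n^3)=(x_n,T_nx_n,S_nx_n)$. Then $Jy_n=\sum_i\lambda_n^iJv_n^i$, where
$$\lambda_n^1=\alpha_n+(1-\alpha_n)\beta_n^{(1)},\qquad\lambda_n^i=(1-\alpha_n)\beta_n^{(i)}\quad(i=2,3).$$
These weights sum to one, and (i)–(iii) give $\liminf_n\lambda_n^i>0$ for each $i$. Expanding (1.1) yields
$$\sum_i\lambda_n^i\phi(v,v_n^i)=\phi(v,y_n)+\sum_i\lambda_n^i\phi(y_n,v_n^i).$$
Put $\theta_n^0=y_n$ and $\theta_n^k=T^{Q_k}_{r_{k,n}}\theta_n^{k-1}$. By (R2) and Lemma 2.3, every $v\in\Omega$ satisfies
$$\phi(v,u_n)+\sum_{k=1}^m\phi(\theta_n^k,\theta_n^{k-1})+\sum_{i=1}^3\lambda_n^i\phi(y_n,v_n^i)\le\phi(v,x_n). \tag{3.4}$$
By induction, $\Omega\subset C_n$ for all $n$. The function $f_n$ is convex and continuous by (B4), so Lemma 2.2 defines $x_{n+1}$.

**Step 2: the key inequality.** Put $B_n=B(x_1,\dots,x_n;\cdot)$ and $\Phi_n=G-\varepsilon\,\eta\circ B_n$. Thus $x_{n+1}$ minimizes $\Phi_n$ on $C_{n+1}$. By (B2), $\Phi_{n+1}\le\Phi_n$. We claim that nevertheless
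$$\Phi_{n+1}(w)\ge\Phi_n(x_{n+1})\qquad(w\in C_{n+1}). \tag{3.5}$$

Fix $w\in C_{n+1}$ and write $y=x_{n+1}$. For $0<t<1$, put
$$w_t=(1-t)y+tw,\qquad\Phi^t=G-\varepsilon\,\eta\circ B(x_1,\dots,x_n,w_t;\cdot).$$
By (B2), $\Phi^t(y)\le\Phi_n(y)$ and $\Phi^t(w_t)=\Phi_n(w_t)$. Since $w_t\in C_{n+1}$ and $\Phi^t$ is convex,
$$\Phi_n(y)\le\Phi_n(w_t)=\Phi^t(w_t)\le(1-t)\Phi_n(y)+t\,\Phi^t(w).$$
Hence $\Phi^t(w)\ge\Phi_n(y)$. By (B3), $\Phi_{n+1}(w)\ge\limsup_{t\downarrow0}\Phi^t(w)$, and (3.5) follows.

**Step 3: proof of (b).** Taking $w=x_{n+2}$ in (3.5) shows that $\Phi_n(x_{n+1})$ is nondecreasing in $n$. Since $B_0\le0$, its first value is at least $\min_CG$. For $v\in\Omega$ we obtain
$$\min_CG\le\Phi_n(x_{n+1})\le\Phi_n(v)=G(v)-\varepsilon\,\eta(B_n(v)).$$
Therefore
$$B_n(v)\le\exp\big((G(v)-\min_CG)/\varepsilon\big)-1. \tag{3.6}$$
Now (B1) gives (3.2).

**Step 4: strong convergence.** The functions $B_n$ increase to a concave function $B_\infty\ge-c$. By (3.6) and (2.2), $B_\infty$ is finite and continuous. Thus $\Phi_n$ decreases pointwise to
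$$\Phi_\infty=G-\varepsilon\,\eta\circ B_\infty=\|\cdot\|^2+h,$$
where $h$ is convex and continuous. Let $p$ be the unique minimizer of $\Phi_\infty$ on $C_\infty=\bigcap_nC_n$. Then
$$\Phi_\infty(x_{n+1})\le\Phi_n(x_{n+1})\le\Phi_n(p)\longrightarrow\Phi_\infty(p). \tag{3.7}$$
Since $h$ has a continuous affine minorant, $\{x_n\}$ is bounded. Every weak cluster point lies in $C_\infty$, and by (3.7) it minimizes $\Phi_\infty$ there. So $x_n\rightharpoonup p$. Moreover,
$$\limsup_n\|x_n\|^2\le\Phi_\infty(p)-\liminf_nh(x_n)\le\|p\|^2.$$
The Kadec–Klee property gives $x_n\to p$.

**Step 5: $p\in\Omega$.** As $p\in C_{n+1}$, we have $\phi(p,u_n)\le\phi(p,x_n)\to0$. By Lemma 2.1, $u_n\to p$. Hence $\phi(v,x_n)-\phi(v,u_n)\to0$, and both sums in (3.4) tend to zero. Repeated use of Lemma 2.1 gives, in this order,
$$y_n\to p,\qquad T_nx_n\to p,\qquad S_nx_n\to p,\qquad\theta_n^k\to p\quad(k=1,\dots,m).$$
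By (R3), $p$ is a common fixed point of both families.

For $y\in C$, the definition of the resolvent, (A2) and (iv) give
$$Q_k(y,\theta_n^k)\le r_{k,n}^{-1}\langle y-\theta_n^k,J\theta_n^k-J\theta_n^{k-1}\rangle\longrightarrow0.$$
By (A4), $Q_k(y,p)\le0$ for all $y\in C$. With $p_t=ty+(1-t)p$, it follows that
$$0=Q_k(p_t,p_t)\le t\,Q_k(p_t,y)+(1-t)Q_k(p_t,p)\le t\,Q_k(p_t,y).$$
Now (A3) gives $Q_k(p,y)\ge0$. This proves (a).

**Step 6: proof of (c).** We may assume $d=\|p-\hat x\|>0$. Put $b=B_\infty(\hat x)$ and $w'=\hat x-(p-\hat x)/d$. Then $\|w'-\hat x\|=1$ and $\hat x=(p+dw')/(1+d)$. Concavity gives
$$B_\infty(p)-b\le d\,(b-B_\infty(w'))\le d\,(b+\kappa).$$
Consequently,
$$\eta(B_\infty(p))-\eta(b)\le\eta'(b)\,d\,(b+\kappa)\le(1+\kappa)d.$$
Since $\hat x\in C_\infty$, we have $\Phi_\infty(p)\le\Phi_\infty(\hat x)$. Thus $G(p)-G(\hat x)\le\varepsilon(1+\kappa)d$, and Lemma 2.2 gives (3.3).

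By (1.1) and (3.3), the limits $p$ remain bounded as $\varepsilon\to0$. So $\phi(p,\hat x)\to0$, and Lemma 2.1 completes the proof. ∎

**Corollary 3.2.** *Theorem 3.1 contains Theorem 1.2.*

*Proof.* For $\Psi=0$ and $c=0$ we have $B=0$ and $f_n=f$. By Steps 4 and 5, $p$ belongs to $\Omega$ and minimizes $G$ on $C_\infty\supset\Omega$. ∎

**Remark 3.3.** The function $B$ depends only on $(\Psi,c)$, not on the mappings or bifunctions. It need not have a closed form, but any function satisfying (B1)–(B4) may replace it.

For example, let $E=L^q$, $1<q<\infty$, and $q'=q/(q-1)$. Doob's inequality gives the pair $\Psi(\mathbf x)=\|\max_i|x_i|\|_q^q$, $c(w)=(q')^q\|w\|_q^q$. Here one can use Burkholder's explicit function [14]
$$B(\mathbf x;w)=q\int\big(M^q-q'|w|M^{q-1}\big),\qquad M=\max\{|x_1|,\dots,|x_n|,|w|\}.$$
Young's inequality gives (B1). The integrand is continuous and equals the minimum of $s^q-q'|w|s^{q-1}$ over $s\ge\max\{0,|x_1|,\dots,|x_n|\}$, which gives (B2)–(B4).

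To show that Theorem 3.1 is sharp, we allow a very large class of competing algorithms.

**Definition 3.4.** A *chain* is a decreasing sequence $(K_n)_{n\ge0}$ of closed convex subsets of $E$ with nonempty intersection. A *method* assigns to every chain a sequence $(x_n)_{n\ge1}$ converging strongly to a point of $\bigcap_nK_n$. We require that, for each chain and each $n$, there be an $l$ such that all chains with the same $K_0,\dots,K_l$ receive the same $x_1,\dots,x_n$.

For any chain, the mappings $T_n=\Pi_{K_n}$ satisfy Definition 1.1 on $C=E$. Indeed, (R2) follows from Lemma 2.2, and (R3) holds because $T_nx_n\in K_l$ for $n\ge l$. Take $S_n=I$, zero equilibrium data, $x_0=0$ and $f=0$. Then (3.1) is a method, and (3.2) becomes
$$\Psi(x_1,x_2,\dots)\le c(v)+e^{\|v\|^2/\varepsilon}-1\qquad\Big(v\in\bigcap_nK_n\Big). \tag{3.8}$$

Our lower bounds use the following operation. Suppose an initial segment of a chain has been fixed, together with some outputs that it determines. Let $K$ be a nonempty closed convex subset of its last member, and continue the segment by $K,K,\dots$. The outputs then converge to a point of $K$. Select a later output as close to that point as desired. Then fix a longer segment, ending in $K$, that determines the selected output. We call this *waiting at $K$*.

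If we wait successively at decreasing sets with nonempty intersection, we obtain a chain whose output contains all the selected points in order.

**Example 3.5.** *In the Euclidean plane there is a martingale pair $(\Psi,c)$ with the following property. Every method that always converges to the point of $\bigcap_nK_n$ nearest to $0$ has $\Psi(x_1,x_2,\dots)=\infty$ on some chain.*

*Proof.* For $j\ge1$, let $U_j$ count the passages of the first coordinate from strictly below $-2^{-j-1}$ to strictly above $2^{-j-1}$. Doob's upcrossing inequality gives $2^{-j}\mathbb EU_j(X)\le1+\mathbb E\|X_N\|$. So $\Psi=\sum_j3^{-j}U_j$ and $c(w)=2(1+\|w\|)$ form a martingale pair.

Let $(s_k)$ list the pair $-2^{-j},2^{-j}$ exactly $3^j$ times, for $j=1,2,\dots$ in turn. Then $\sum_ks_k^2<\infty$. Put $t_1=1$, $t_{k+1}=t_k+2s_k^2$ and $v_k=(s_k,t_k)$. The sequence $(v_k)$ converges. For $l>k$,
$$\langle v_l-v_k,v_k\rangle\ge-2s_k^2+2t_ks_k^2\ge0.$$
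Hence $v_k$ is the point of $D_k=\overline{\mathrm{conv}}\{v_l:l\ge k\}$ nearest to $0$. Wait at each $D_k$ for an output at distance less than $|s_k|/2$ from $v_k$. On the resulting chain, $U_j\ge3^j$ for every $j$. ∎

For the rest of this section, let $Y$ be uniformly convex and uniformly smooth, let $1<q<\infty$, and let $E=L^q([0,1];Y)$. Then $E$ has the same two properties, by [21] and duality. Let $\psi\ge0$ be a functional on strings in $Y$ that is finite, convex and continuous on each $Y^n$ and satisfies (M2). Put
$$\Psi(x_1,\dots,x_n)=\int_0^1\psi(x_1(t),\dots,x_n(t))\,dt. \tag{3.9}$$

**Lemma 3.6.** *Let $X^1,X^2,\dots$ be simple martingales in $Y$ whose last terms $Z^j$ satisfy $\sup_j\mathbb E\|Z^j\|^q<\infty$. For every method and every $\delta>0$, there are a chain and a point $v$ in its intersection such that*
$$\|v\|^q=\sum_j2^{-j}\mathbb E\|Z^j\|^q,\qquad\Psi(x_1,x_2,\dots)\ge\sum_j2^{-j}\mathbb E\psi(X^j)-\delta.$$

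*Proof.* We first record a splitting fact. Given a Bochner integrable function on a set $I\subset[0,1]$ of positive measure, we can partition $I$ in prescribed positive proportions so that the average on each part is arbitrarily close to the average on $I$. To do so, approximate the function in $L^1$ by a simple function and split each level set in those proportions.

We treat the intervals $L_j=(2^{-j},2^{1-j}]$ in turn, keeping all constraints imposed earlier. Fix $j$ and $\gamma>0$, and write $X^j=(X_1,\dots,X_N)$. For $k=1,\dots,N$ we construct a partition of $L_j$ into sets $I_A$, indexed by the atoms $A$ of $\mathcal F_k$, with $|I_A|=2^{-j}\mathbb P(A)$. The first partition is arbitrary.

At stage $k$, add the constraints
$$\frac1{|I_A|}\int_{I_A}x(t)\,dt=X_k(A)\qquad\text{for all atoms }A\text{ of }\mathcal F_k.$$
Wait at the resulting closed affine set for an output $g_k$ whose averages are within $\gamma$ of these values. If $k<N$, split each $I_A$ according to the atoms of $\mathcal F_{k+1}$ contained in $A$. By the splitting fact, we can do this so that the averages of $g_1,\dots,g_k$ change by at most $\gamma$.

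Define $v$ on $L_j$ by $v=X_N(A)$ on $I_A$, for the atoms $A$ of $\mathcal F_N$. By the martingale property, the constraints on $L_j$ at each stage imply the earlier ones on $L_j$. So all the affine sets used are nonempty, and the function $v$ obtained from all the intervals lies in every one of them. It has the stated norm.

For an atom $A$ of $\mathcal F_N$, the average of $g_k$ on $I_A$ is within $N\gamma$ of $X_k(A)$. Apply Jensen's inequality on each $I_A$. If $\gamma$ was chosen small enough, continuity of $\psi$ gives
$$\int_{L_j}\psi(g_1(t),\dots,g_N(t))\,dt\ge2^{-j}\big(\mathbb E\psi(X^j)-\delta\big).$$
Now use (M2) and sum over $j$. ∎

**Theorem 3.7.** *In the setting of (3.9), the following are equivalent for each $K\ge0$.*

(a) *$\mathbb E\psi(X_1,\dots,X_N)\le K\,\mathbb E\|X_N\|^q$ for every simple martingale in $Y$.*

(b) *For all $R,\delta>0$ there is a method such that, on every chain,*
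$$\Psi(x_1,x_2,\dots)\le K\|v\|^q+\delta\qquad\text{for all }v\in\bigcap_nK_n\text{ with }\|v\|\le R.$$

*If $\psi$ is also positively homogeneous of degree $q$, then a method with $\Psi(x_1,x_2,\dots)<\infty$ on every chain exists if and only if (a) holds for some $K$. In both statements, the method can be taken of the form (3.1).*

*Proof.* Assume (a). Fatou's lemma, applied along almost everywhere convergent subsequences, gives (M1) for $\Psi$. A simple martingale in $E$, evaluated at almost any $t$, is a simple martingale in $Y$. Integrating (a) therefore shows that $(\Psi,K\|\cdot\|^q)$ is a martingale pair. By (3.8), $\Psi$ is finite on every output, and (b) holds for large $\varepsilon$.

Assume (b), and let $X$ be a simple martingale. Choose $R$ with $R^q>\mathbb E\|X_N\|^q$, and apply Lemma 3.6 with every $X^j=X$. This gives $\mathbb E\psi(X)\le K\mathbb E\|X_N\|^q+2\delta$. Letting $\delta\to0$ proves (a).

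Finally, suppose that $\psi$ is homogeneous and that (a) fails for every $K$. By scaling, there are martingales $X^j$ with $\mathbb E\|Z^j\|^q=1$ and $\mathbb E\psi(X^j)\ge2^j$. By Lemma 3.6, every method has $\Psi=\infty$ on some chain. ∎

## 4. Applications

We first turn bounds on the orbit into convergence statements.

**Lemma 4.1** (Pisier [22]). *If $E$ is uniformly convex, then for every sufficiently large $s$ there is a constant $K_0$ such that all simple martingales satisfy*
$$\sum_k\mathbb E\|X_{k+1}-X_k\|^s\le K_0\,\mathbb E\|X_N\|^s.$$

**Lemma 4.2.** *Let $E$ be uniformly convex. Let $\omega\ge0$ be a functional on strings satisfying (M1) and (M2). Suppose that, for some $K$ and some $1\le s<\infty$, all simple martingales satisfy*
$$\mathbb E\,\omega(X_1,\dots,X_N)\le K\big(\mathbb E\|X_N-X_1\|^s\big)^{1/s}. \tag{4.1}$$
*Then there is a martingale pair $(\Psi,c)$ for which $\Psi(x_1,x_2,\dots)<\infty$ implies $\omega(x_n,x_{n+1},\dots)\to0$.*

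*Proof.* Increasing $s$ preserves (4.1), so we may assume that Lemma 4.1 applies. For $\lambda>0$, let $N_\lambda(\mathbf x)$ be the largest number of disjoint blocks of consecutive terms of $\mathbf x$ on each of which $\omega>\lambda$. This functional satisfies (M1) and (M2).

Given a simple martingale, divide time into rounds, starting with $\sigma_1=1$. If $\sigma_i\le N$, round $i$ is played. It *succeeds* at the first time $\tau_i$ for which $\omega(X_{\sigma_i},\dots,X_{\tau_i})>\lambda$. If there is no such time, it *fails* and we put $\tau_i=N$. In either case $\sigma_{i+1}=\tau_i+1$. For unplayed rounds put $\sigma_i=\tau_i=N+1$, with $X_{N+1}=X_N$. All these times are stopping times.

By (M2) and induction, the $i$th block of any family counted by $N_\lambda$ ends no earlier than $\tau_i$. So $N_\lambda(X)$ is at most the number of rounds played.

On $\{\sigma_i\le N\}$, let $\pi_i$ be the conditional probability of success given $\mathcal F_{\sigma_i}$. On each atom of $\mathcal F_{\sigma_i}$, apply (4.1) to the martingale started at $\sigma_i$ and stopped at $\tau_i$. This gives
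$$\pi_i^s\le(K/\lambda)^s\,\mathbb E\big[\|X_{\tau_i}-X_{\sigma_i}\|^s\mid\mathcal F_{\sigma_i}\big].$$
Bernoulli's inequality says that $1\le\pi_i^s+s(1-\pi_i)$. Sum this over the rounds played and take expectations. At most one round fails, and Lemma 4.1 applies to the martingale $X_{\sigma_1},X_{\tau_1},X_{\sigma_2},\dots$. Hence
$$\mathbb EN_\lambda(X)\le(K/\lambda)^sK_0\,\mathbb E\|X_N\|^s+s.$$

It follows that
$$\Psi=\sum_{j\ge1}2^{-j(s+1)}N_{2^{-j}},\qquad c(w)=K^sK_0\|w\|^s+s$$
form a martingale pair. If the nonincreasing sequence $\omega(x_n,x_{n+1},\dots)$ stays above $2^{-j}$, then $N_{2^{-j}}(x_1,x_2,\dots)=\infty$, and so $\Psi(x_1,x_2,\dots)=\infty$. ∎

Let $E$ be ordered by a closed convex cone. We say that $E$ has the *Doob property* if there are $K$ and $1\le s<\infty$ such that every simple martingale admits a random element $Z$ with
$$-Z\le X_k\le Z\quad(1\le k\le N),\qquad\mathbb E\|Z\|^s\le K\,\mathbb E\|X_N\|^s. \tag{4.2}$$

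**Theorem 4.3.** *Let $E$ be uniformly convex and uniformly smooth, with the Doob property. There is a martingale pair, depending only on the ordered space $E$, with the following property. For all data as in Theorem 1.2 and every $\varepsilon>0$, the sequence (3.1) and its limit $p\in\Omega$ admit an element $d\ge0$ such that, for every $\delta>0$,*
$$-\delta d\le x_n-p\le\delta d\qquad\text{for all large }n. \tag{4.3}$$

*Proof.* Put
$$\omega(x_1,\dots,x_n)=\inf\{\|a\|:x_i-x_j\le a\text{ for all }i,j\}.$$
This functional is sublinear on each $E^n$ and satisfies (M2). Applying (4.2) to constant martingales gives $\omega(\mathbf x)\le2K^{1/s}\sum_i\|x_i\|$, so $\omega$ is continuous. Applying (4.2) to $X_k-X_1$ gives (4.1).

Use the pair of Lemma 4.2 in Theorem 3.1. Then $\omega(x_n,x_{n+1},\dots)\to0$. Balls are weakly compact and the cone is weakly closed. Hence, for large $n$, there are $a_n\ge0$ with $\|a_n\|\to0$ and $x_i-x_j\le a_n$ for all $i,j\ge n$. Letting one index tend to infinity gives $\pm(x_i-p)\le a_n$ for $i\ge n$.

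Choose $n_l$ with $\|a_{n_l}\|\le4^{-l}$, and put $d=\sum_l2^la_{n_l}$. Then $\pm(x_i-p)\le2^{-l}d$ for $i\ge n_l$. ∎

**Corollary 4.4.** *The conclusion of Theorem 4.3 holds in the following spaces.*

(a) *Every uniformly convex and uniformly smooth Banach function space with the UMD property. There $x_n\to p$ in order.*

(b) *The self-adjoint part of $L^q(\mathcal M,\tau)$, where $1<q<\infty$ and $\tau$ is a normal faithful semifinite trace on a von Neumann algebra $\mathcal M$. There $x_n\to p$ bilaterally almost uniformly.*

*Proof.* In (a), the lattice maximal inequality of Bourgain and Rubio de Francia [23] (see also [24]) states that (4.2) holds with $Z=\max_k|X_k|$ for every $1<s<\infty$.

The space in (b) is uniformly convex and uniformly smooth. Junge's inequality [25] states that the conditional expectations of a positive $x\in L^q$ along a filtration have a common majorant of norm at most $K_q\|x\|_q$. Apply it to $|X_N|$ in $L^\infty(\mathbb P)\otimes\mathcal M$. This gives (4.2) with $s=q$.

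Finally, let $e=1_{[0,\lambda]}(d)$. Then $\tau(1-e)\le\lambda^{-q}\|d\|_q^q$, which is small for large $\lambda$, and (4.3) gives $\|e(x_n-p)e\|_\infty\to0$. ∎

The geometric hypotheses of Theorem 1.2 alone do not suffice for order convergence.

**Theorem 4.5.** *Let $Y$ be a uniformly convex and uniformly smooth Banach lattice, let $1<q<\infty$, and let $E=L^q([0,1];Y)$. The following are equivalent.*

(a) *For some $K$, all simple martingales in $Y$ satisfy $\mathbb E\|\max_k|X_k|\|^q\le K\,\mathbb E\|X_N\|^q$.*

(b) *Some method in $E$ is order convergent on every chain.*

(c) *Some method in $E$ is order bounded on every chain.*

*For $q=4$, there is such a lattice $Y$ for which all three statements fail.*

*Proof.* Integrating (a) shows that $E$ has the Doob property, so Theorem 4.3 gives (b). Order convergent sequences are order bounded, so (b) implies (c). To obtain (a) from (c), apply the last part of Theorem 3.7 to $\psi(y_1,\dots,y_n)=\|\max_i|y_i|\|^q$.

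For the example we iterate mixed norms, as Qiu [26] did for UMD constants. Write $X^*=\max_k|X_k|$. Suppose that a finite-dimensional lattice $W$ carries a simple martingale with $\mathbb E\|X_N\|^4=1$ and $\mathbb E\|X^*\|^4=D$.

Let $X'$ and $X''$ be independent martingales in $\ell_4^l(W)$, each consisting of $l$ independent copies of $l^{-1/4}X$. Independently, let $(a,b)$ equal $(1.1,0)$ or $(0.9,1)$ with equal probabilities. In $W'=\ell_2^2(\ell_4^l(W))$, consider the martingale with last term $(aX'_N,bX''_N)$ obtained by revealing first $X'$ step by step, then $(a,b)$, and then $X''$ step by step. Since $\mathbb Ea=1$, its maximal function dominates $((X')^*,b(X'')^*)$.

Let $l\to\infty$. The law of large numbers and bounded convergence give
$$\mathbb E\|((X')^*,b(X'')^*)\|^4\to D\,\mathbb E(1+b^2)^2=2.5D,$$
$$\mathbb E\|(aX_N',bX_N'')\|^4\to\mathbb E(a^2+b^2)^2=2.3701.$$
For large $l$, the ratio of the two moments therefore exceeds $1.05D$.

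Iterate this construction, starting from a constant martingale in $\mathbb R$, and let $Y$ be the $\ell_2$-sum of the resulting lattices. Then (a) fails for $q=4$. The lattice $Y$ is built from $\mathbb R$ by $\ell_2$- and $\ell_4$-sums, so it is $2$-convex and $4$-concave with constants one. Such a lattice is uniformly convex and uniformly smooth [27, Theorem 1.f.1]. ∎

For a real sequence, the *$r$-variation* is
$$V_r(s_1,s_2,\dots)=\sup_{i_0<\dots<i_l}\Big(\sum_{j=1}^l|s_{i_j}-s_{i_{j-1}}|^r\Big)^{1/r}.$$
A sequence makes at most $(V_r/\lambda)^r$ successive fluctuations of size $\lambda$.

**Theorem 4.6.** *Let $1<q<\infty$.*

(a) *Let $E$ satisfy (H), let $U:E\to L^q(\mu)$ be bounded and linear, and let $r>2$. There is a martingale pair such that, for all data and every $\varepsilon$ in Theorem 3.1, the sequence (3.1) satisfies $V_r(Ux_1,Ux_2,\dots)\in L^q(\mu)$.*

(b) *Every method in $L^q[0,1]$ has $V_2(x_1,x_2,\dots)\notin L^q$ on some chain.*

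(c) *For $E=L^q[0,1]$ and $\Psi=\|\sup_n|x_n|\|_q^q$, the least constant $K$ in Theorem 3.7(b) is $(q/(q-1))^q$.*

*Proof.* Lépingle's inequality [28] states that real martingales satisfy $\mathbb EV_r(X)^q\le K_{q,r}\mathbb E|X_N|^q$ for $r>2$. Hence $\Psi(\mathbf x)=\|V_r(Ux_1,\dots,Ux_n)\|_q^q$ and $c(w)=K_{q,r}\|Uw\|_q^q$ form a martingale pair. Theorem 3.1 and monotone convergence give (a).

For the simple random walk of length $N$, $V_2^2$ has exact order $N\log\log N$ in probability [29], whereas $\mathbb E|X_N|^q=O(N^{q/2})$. So Theorem 3.7(a) fails for $\psi=V_2^q$ and every $K$, which proves (b).

Statement (c) follows from Theorem 3.7, since $q/(q-1)$ is the best constant in Doob's $L^q$ inequality [14]. ∎

## References

[1] Y. Shehu, "A new iterative scheme for countable families of weak relatively nonexpansive mappings and system of generalized mixed equilibrium problems," *Abstr. Appl. Anal.*, Article ID 861031, 2010.

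[2] Y. Su, H.-K. Xu, and X. Zhang, "Strong convergence theorems for two countable families of weak relatively nonexpansive mappings and applications," *Nonlinear Anal.*, vol. 73, pp. 3890–3906, 2010.

[3] K. Wu and N. Huang, "The generalised $f$-projection operator with an application," *Bull. Aust. Math. Soc.*, vol. 73, pp. 307–317, 2006.

[4] S. Matsushita and W. Takahashi, "A strong convergence theorem for relatively nonexpansive mappings in a Banach space," *J. Approx. Theory*, vol. 134, pp. 257–266, 2005.

[5] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 341, pp. 276–286, 2008.

[6] X. Li, N.-J. Huang, and D. O'Regan, "Strong convergence theorems for relatively nonexpansive mappings in Banach spaces with applications," *Comput. Math. Appl.*, vol. 60, pp. 1322–1331, 2010.

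[7] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *J. Math. Anal. Appl.*, vol. 357, pp. 356–363, 2009.

[8] S. Saewan and P. Kumam, "Strong convergence theorems for countable families of uniformly quasi-$\phi$-asymptotically nonexpansive mappings and a system of generalized mixed equilibrium problems," *Abstr. Appl. Anal.*, Article ID 701675, 2011.

[9] W.-Q. Deng and S. Qian, "Hybrid shrinking iterative solutions to convex feasibility problems for countable families of relatively nonexpansive mappings and a system of generalized mixed equilibrium problems," *Fixed Point Theory Appl.*, Article 148, 2014.

[10] S. Reich and S. Sabach, "Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces," *Nonlinear Anal.*, vol. 73, pp. 122–135, 2010.

[11] T. Ibaraki and S. Saejung, "On shrinking projection method for cutter type mappings with nonsummable errors," *J. Inequal. Appl.*, Article 92, 2023.

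[12] M. O. Uba, "Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings," arXiv:2606.00528, 2026.

[13] T. Andô and I. Amemiya, "Almost everywhere convergence of prediction sequence in $L_p$ $(1<p<\infty)$," *Z. Wahrsch. Verw. Gebiete*, vol. 4, pp. 113–120, 1965.

[14] D. L. Burkholder, "Explorations in martingale theory and its applications," in *Lecture Notes in Math.*, vol. 1464, pp. 1–66, Springer, 1991.

[15] M. Beiglböck and M. Nutz, "Martingale inequalities and deterministic counterparts," *Electron. J. Probab.*, vol. 19, no. 95, 2014.

[16] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: sufficient statistics and the Burkholder method," in *Proceedings of the Conference on Learning Theory*, 2018.

[17] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, "Online algorithms via minimax and posterior matching," arXiv:2608.01616, 2026.

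[18] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," arXiv:1811.00999, 2018.

[19] R. E. Megginson, *An Introduction to Banach Space Theory*, Springer, 1998.

[20] S.-S. Zhang, "Generalized mixed equilibrium problem in Banach spaces," *Appl. Math. Mech. (English Ed.)*, vol. 30, pp. 1105–1112, 2009.

[21] M. M. Day, "Some more uniformly convex spaces," *Bull. Amer. Math. Soc.*, vol. 47, pp. 504–507, 1941.

[22] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, pp. 326–350, 1975.

[23] J. L. Rubio de Francia, "Martingale and integral transforms of Banach space valued functions," in *Lecture Notes in Math.*, vol. 1221, pp. 195–222, Springer, 1986.

[24] M. Veraar and I. Yaroslavtsev, "Pointwise properties of martingales with values in Banach function spaces," in *High Dimensional Probability VIII*, Birkhäuser, 2019.

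[25] M. Junge, "Doob's inequality for non-commutative martingales," *J. Reine Angew. Math.*, vol. 549, pp. 149–190, 2002.

[26] Y. Qiu, "On the UMD constants for a class of iterated $L_p(L_q)$ spaces," *J. Funct. Anal.*, vol. 263, pp. 2409–2429, 2012.

[27] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[28] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Z. Wahrsch. Verw. Gebiete*, vol. 36, pp. 295–316, 1976.

[29] J. Qian, "The $p$-variation of partial sum processes and the empirical process," *Ann. Probab.*, vol. 26, pp. 1370–1383, 1998.
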